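# Approximating Two-Dimensional Signals with Slanted Subbands by Orthonormal Kronecker Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a two-dimensional signal with one rectangular subband, the optimal dictionary consists of Kronecker products of discrete prolate spheroidal sequences. We determine what Kronecker structure costs when the subbands are slanted. The spectrum is flat on a fixed finite union $\mathbb W$ of disjoint polygons with no side parallel to an axis, and the signal is sampled on an $M\times N$ grid with $M,N\to\infty$. The dictionary has $MN|\mathbb W|+a\sigma$ atoms, where $a$ is fixed and $\sigma$ is an explicit quantity of order $N\log M+M\log N$. The optimal mean squared error is then asymptotic to $\sigma\log(1+e^{-a})$. We prove that every orthonormal dictionary selected from $o(\log\min(M,N))$ mutually orthogonal Kronecker systems has error at least $(1-o(1))\,\sigma a/(e^a-1)$. This bound is sharp. For each $\epsilon>0$, boundedly many systems built from logarithmic chirps come within $\epsilon\sigma$ of it, and at $a=0$ the discrete Fourier transform attains it. We also show that $O(\log MN)$ systems come within $\epsilon\sigma$ of the optimal error.

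**Index Terms:** Multi-dimensional signals, multiband signals, discrete prolate spheroidal sequences, separable transforms, lower bounds

## I. Introduction

A dictionary for a class of signals should have few atoms and should be easy to construct and apply. For sampled band-limited signals, the discrete prolate spheroidal sequences (DPSSs) minimize the mean squared error (MSE) [2]. Their modulations give efficient dictionaries for one-dimensional (1-D) multiband signals [3]–[5].

Li, Huang, Liu and Wang [1] carried this theory to two-dimensional (2-D) signals with rectangular or parallelogram subbands. In both cases, about $MN|\mathbb W|$ atoms suffice, and the eigenvalues have a transition region of size $O(N\log M+M\log N)$. For rectangles they also give a structured dictionary, with one Kronecker system of modulated DPSSs per subband. For parallelograms they observe that the covariance has no such Kronecker form, and they give no structured dictionary.

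The eigenvalues are now well understood. Non-asymptotic bounds for discrete signals appear in [6]–[8], and bounds for continuous signals on general domains appear in [9]–[11]. Two-term asymptotic formulas [12]–[14] show that the order of the transition region cannot be lowered. There are also structured approximate eigenbases, such as tensor-product wave packets [9] and low-rank corrections of the discrete Fourier transform (DFT) [15]. However, eigenvalue estimates do not say how well a Kronecker dictionary can perform when its factors are chosen freely. We know of no earlier lower bound that separates such dictionaries from the optimal one for these signals.

In this paper, we determine how far the structured construction of [1] extends to slanted subbands. All results concern orthonormal dictionaries, fixed polygonal subbands with no axis-parallel side, and large grids. The number of atoms lies in the transition region. Our contributions are the following.

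- We prove a lower bound on the MSE of every dictionary with a sublogarithmic number of Kronecker blocks. With $MN|\mathbb W|$ atoms, the bound is $1/\log2\approx1.44$ times the optimal MSE. The ratio grows without bound as one moves up through the transition region.
- We match this bound using logarithmically chirped Fourier vectors. With $MN|\mathbb W|$ atoms, the ordinary DFT is already asymptotically best in this class.
- We show that logarithmically many blocks approach the optimal MSE. On square grids, this is therefore the exact order of the number of blocks needed.

Several of our tools are borrowed. We treat a dictionary as a test between in-band and out-of-band tones, as in quantum detection theory [16]. The optimality of the DFT is related to Holevo's theorem on covariant phase measurements [17]. Lemma 8 uses the standard Mellin method for Hardy inequalities [18], and its symmetric case is contained in [19]. We also use an exponential supermartingale of the type in [20]. The formula for the unrestricted optimum is a discrete counterpart of the Widom–Sobolev formula [14] and serves only as a benchmark.

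Section II recalls the 1-D facts that we need. Section III defines the signal model and the dictionaries. Section IV states the results, and Section V concludes. The proofs are in the appendices.

Throughout, $\mathbb T=\mathbb R/\mathbb Z$, $j$ is the imaginary unit, logarithms are natural, and $x_\pm=\max(\pm x,0)$. We write $|A|$ for Lebesgue measure and $\mathbf I$ for the identity. The trace and Frobenius norms of a matrix are $\|\cdot\|_1$ and $\|\cdot\|_F$. Differences of frequencies are measured on $\mathbb T$. Constants may depend on $\mathbb W$, and limits are taken as $\min(M,N)\to\infty$ unless stated otherwise.

## II. Preliminaries on 1-D Multiband Signal

Let $e_f[m]=e^{j2\pi fm}$ for $0\le m<M$, and let $\hat u(f)=e_f^*u$. A signal with unit power spectrum on $A\subset\mathbb T$ has the covariance matrix
$$T_A=\int_A e_fe_f^*\,df .$$
Thus $u^*T_Au=\int_A|\hat u|^2$, $T_A+T_{A^c}=\mathbf I$ and $\operatorname{tr}T_A=M|A|$. When $A$ is an arc, the eigenvectors of $T_A$ are modulated DPSSs.

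**Lemma 1** ([13], [4]). *Let $A$ be a fixed finite union of arcs with $\#\partial A$ endpoints. For every continuous function $\vartheta$ on $[0,1]$,*
$$\operatorname{tr}\big[(T_A-T_A^2)\,\vartheta(T_A)\big]=\frac{\#\partial A}{2\pi^2}\log M\int_0^1\vartheta(t)\,dt+o(\log M).$$
*Moreover, $\operatorname{tr}(T_A-T_A^2)\le C\,\#\partial A\,\log M$ for $M\ge2$, with an absolute constant $C$.*

The formula in [13] covers polynomial $\vartheta$. The continuous case follows from the second statement by uniform approximation.

## III. Multi-Dimensional Multiband Signal and Kronecker Dictionaries

We call $\mathbb W\subset(-\frac12,\frac12)^2$ **slanted** if it is a nonempty finite union of disjoint closed simple polygons, none of whose sides is parallel to an axis. This includes the unions of parallelograms in [1] whose defining coefficients are all nonzero. From now on, $\mathbb W$ is fixed and slanted.

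The slices $\mathbb W_g=\{f:(f,g)\in\mathbb W\}$ have boundedly many endpoints and satisfy $|\mathbb W_g\triangle\mathbb W_{g'}|\le C|g-g'|$. The same holds with the axes exchanged.

Consider a zero-mean stationary signal whose power spectrum is the indicator of $\mathbb W$. Its $M\times N$ samples have the covariance
$$B=\iint_{\mathbb W}e_fe_f^*\otimes e_ge_g^*\,df\,dg=\int_{\mathbb T}T_{\mathbb W_g}\otimes e_ge_g^*\,dg, \tag{1}$$
where $e_g$ has length $N$. If $P$ projects orthogonally onto the span of a dictionary, the MSE is $\operatorname{tr}[(\mathbf I-P)B]$.

A dictionary has **$r$ Kronecker blocks** if there are orthonormal systems $U_1,\dots,U_r\subset\mathbb C^M$ and $V_1,\dots,V_r\subset\mathbb C^N$, possibly empty, such that the vectors
$$u\otimes v,\qquad u\in U_i,\quad v\in V_i,\quad 1\le i\le r,$$
together form an orthonormal system containing the dictionary. The factors and the selected atoms may depend on $\mathbb W,M,N$ in any way. The case $r=1$ is a row transform and a column transform, followed by an arbitrary selection of coefficients.

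Let $D_r(p)$ be the least MSE of such a dictionary with at most $p$ atoms. Let $D_{\rm opt}(p)$ be the least MSE without any structure, which the leading eigenvectors of $B$ attain. For one axis-parallel rectangle, $D_1=D_{\rm opt}$ exactly [1, Sec. IV-A].

We measure errors and excess atoms in the unit
$$\sigma=\frac{\ell_0N\log M+\ell_1M\log N}{2\pi^2},\qquad \ell_0=\int_{\partial\mathbb W}|dg|,\quad \ell_1=\int_{\partial\mathbb W}|df| .$$
Note that $\ell_0=\int\#\partial\mathbb W_g\,dg$ and $M+N=o(\sigma)$. For fixed $a\in\mathbb R$, put
$$p_a=\lfloor MN|\mathbb W|+a\sigma\rfloor,\qquad \beta(a)=\frac a{e^a-1},\qquad \beta_{\rm opt}(a)=\log(1+e^{-a}),$$
with $\beta(0)=1$. We have $\beta>\beta_{\rm opt}$ everywhere. Indeed, the difference is even, and $\beta(a)\ge e^{-a}>\beta_{\rm opt}(a)$ for $a\ge0$.

## IV. Main Result

We first give the lower bound, then the dictionaries that attain it, and finally the dictionaries that approach the optimum.

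### A. Lower Bound for Dictionaries with Few Blocks

**Theorem 2.** *For slanted $\mathbb W$ and fixed $a$, we have $D_{\rm opt}(p_a)=(\beta_{\rm opt}(a)+o(1))\,\sigma$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *Let $\mathbb W$ be slanted, $a\in\mathbb R$ and $\epsilon>0$. There is $c_1(\mathbb W,a,\epsilon)>0$ such that, for all sufficiently large $M$ and $N$,*
$$D_r(p_a)\ge(\beta(a)-\epsilon)\,\sigma\qquad\text{whenever } r\le c_1\log\min(M,N).$$

*Proof.* See Appendix B. ∎

The limiting loss $\beta(a)/\beta_{\rm opt}(a)$ equals $1/\log2$ at $a=0$ and is asymptotic to $a$ as $a\to\infty$. In particular, no dictionary with one Kronecker block per subband is asymptotically optimal, whatever replaces the DPSSs.

### B. Dictionaries That Attain the Lower Bound

The matching dictionaries are built from vectors proportional to
$$e^{j2\pi fm}\Big(\frac{m+1}{M+1-m}\Big)^{js},\qquad 0\le m<M .$$
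The second factor moves most of the spectral leakage to one side of $f$. Near an edge of the band we take $s=\pm a/2\pi$, with the sign given by the outward normal.

**Theorem 4.** *Let $\mathbb W$ be slanted and $a\in\mathbb R$.*

1. *For every $\epsilon>0$ there is $r=r(\mathbb W,a,\epsilon)$ such that $D_r(p_a)\le(\beta(a)+\epsilon)\sigma$ for all sufficiently large $M$ and $N$.*
2. *We have $D_1(p_0)=(1+o(1))\sigma$, and a subset of the 2-D DFT basis attains this error.*
3. *If $\mathbb W$ is a rhombus $\{|f|/W_0+|g|/W_1\le1\}$, then $D_1(p_a)=(\beta(a)+o(1))\sigma$.*

*Proof.* See Appendix C. ∎

### C. The Number of Blocks Needed to Approach the Optimum

**Theorem 5.** *Let $\mathbb W$ be slanted, $a\in\mathbb R$ and $\epsilon>0$. There is $C_1(\mathbb W,a,\epsilon)$ such that, for all sufficiently large $M$ and $N$,*
$$D_r(p_a)\le(\beta_{\rm opt}(a)+\epsilon)\,\sigma\qquad\text{whenever } r\ge C_1\log(MN).$$

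*Proof.* See Appendix D. ∎

Theorems 2–5 combine into the following statement.

**Corollary 6.** *Let $\mathbb W$ be slanted, fix $a$, and let $M=N\to\infty$. Then*
$$\frac{D_r(p_a)}{\sigma}\longrightarrow\begin{cases}\dfrac a{e^a-1}&\text{if } r\to\infty\text{ and } r/\log N\to0,\\[2mm] \log(1+e^{-a})&\text{if } r/\log N\to\infty .\end{cases}$$
*For fixed $0<\epsilon<\beta(a)-\beta_{\rm opt}(a)$, the least $r$ with $D_r(p_a)\le D_{\rm opt}(p_a)+\epsilon\sigma$ is $\Theta(\log N)$.*

Thus rank-one atoms can be asymptotically optimal, and the loss comes from sharing the same factors among too many atoms. Informally, the error is spread evenly over the dyadic distances from the border of the grid. At distance $X$, the best atoms along one axis depend on the position of the band edge to within $1/X$. On a slanted side this position moves with the other frequency, and one block can follow it at only boundedly many scales.

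## V. Conclusion

For slanted polygonal subbands, we found the asymptotic tradeoff between size and MSE, within the transition region, for orthonormal dictionaries with few Kronecker blocks. On square grids, a logarithmic number of blocks is necessary and sufficient to approach the optimal dictionary. We have not treated non-orthogonal blocks, subbands that mix slanted and axis-parallel sides, or more than two dimensions. The exact tradeoff when $r$ is proportional to $\log N$ also remains open.

## Appendix A: Proof of Theorem 2

The first two subsections are also used in the later appendices.

### A. A penalized error

For $0<\mu<1$, define
$$\begin{aligned}\Lambda_\mu(P)&=(1-\mu)\operatorname{tr}[(\mathbf I-P)B]+\mu\operatorname{tr}[P(\mathbf I-B)]\\&=\operatorname{tr}[(\mathbf I-P)B]+\mu\,(\operatorname{tr}P-MN|\mathbb W|).\end{aligned} \tag{2}$$
Both $\beta(a)=\frac a2\coth\frac a2-\frac a2$ and $\beta_{\rm opt}$ are strictly convex, and their derivatives have range $(-1,0)$. Put
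$$\kappa(\mu)=\min_a\,[\beta(a)+\mu a],\qquad \kappa_{\rm opt}(\mu)=\min_a\,[\beta_{\rm opt}(a)+\mu a].$$
If $\mu=-\beta'(a)$, then $\kappa(\mu)=\beta(a)+\mu a$ and $\kappa'(\mu)=a$. The same holds for $\beta_{\rm opt}$ and $\kappa_{\rm opt}$. With $\phi(t)=\min\{(1-\mu)t,\mu(1-t)\}$, direct calculation gives
$$\kappa_{\rm opt}(\mu)=-\mu\log\mu-(1-\mu)\log(1-\mu)=\int_0^1\frac{\phi(t)}{t(1-t)}\,dt. \tag{3}$$

It suffices to estimate $\Lambda_\mu$. We explain this for $\beta$; the argument for $\beta_{\rm opt}$ is identical.

*Lower bounds.* Suppose $\Lambda_\mu(P)\ge(\kappa(\mu)-\epsilon)\sigma$ for $\mu=-\beta'(a)$, and $\operatorname{tr}P\le p_a$. Then (2) shows that the MSE is at least $(\beta(a)-\epsilon)\sigma$.

*Upper bounds.* Take $a'<a$ and $\mu=-\beta'(a')$. Suppose that a sequence of dictionaries satisfies $\Lambda_\mu\le(\kappa(\mu)+\delta)\sigma$, and also $\Lambda_{\mu'}\ge(\kappa(\mu')-o(1))\sigma$ for every $\mu'$. Write their sizes as $MN|\mathbb W|+x\sigma$. By (2),
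$$(\mu'-\mu)x\ge\kappa(\mu')-\kappa(\mu)-\delta-o(1).$$
Take $\mu'$ close to $\mu$ on either side, and then take $\delta$ small. This forces $x$ arbitrarily close to $a'$. The dictionaries then have at most $p_a$ atoms, and their MSE is at most $(\kappa(\mu)+\delta-\mu x)\sigma$. For $a'$ close to $a$, this is below $(\beta(a)+\epsilon)\sigma$.

### B. Reduction to one axis

Fix a smooth nondecreasing function $\gamma$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. For $X\ge1$, let $\mathsf c_X$ and $\mathsf s_X$ be the diagonal matrices with entries $\cos\gamma(m/X)$ and $\sin\gamma(m/X)$.

**Lemma 7.** *For a finite union of arcs $A$, uniformly in $M$ and $X$,*
$$\|T_A-\mathsf c_XT_A\mathsf c_X-\mathsf s_XT_A\mathsf s_X\|_1\le C\,\#\partial A .$$

*Proof.* Off the diagonal, $T_A[m,n]$ is a sum of terms $\pm e^{j2\pi t(m-n)}/(j2\pi(m-n))$ over $t\in\partial A$. It therefore suffices to bound the trace norm of the matrix $X^{-1}k(m/X,n/X)$, where
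$$k(x,y)=\frac{1-\cos(\gamma(x)-\gamma(y))}{x-y}.$$
This function is smooth, so on $[0,4]^2$ it is the restriction of an absolutely convergent Fourier series. Each exponential contributes a rank-one matrix of trace norm at most $(4X+1)/X\le5$.

Elsewhere in the positive quadrant, $k$ vanishes unless $x\le2$ and $y>4$, or the reverse. In the first case,
$$k(x,y)=-(1-\sin\gamma(x))\sum_{l\ge0}x^ly^{-l-1}.$$
The $l$-th term contributes a rank-one matrix of trace norm at most $C2^{-l}$. The second case is symmetric. ∎

Fix a small $\eta>0$. Let $\theta_L=\mathsf c_{\eta M/2}$, let $\theta_R$ be its mirror image under $m\mapsto M-1-m$, and let $\omega=(\mathbf I-\theta_L^2-\theta_R^2)^{1/2}$. Define windows on the second axis in the same way.

Let $\Phi_0(Y)$ be the sum of $(\theta\otimes\mathbf I)Y(\theta\otimes\mathbf I)$ over the three windows, and define $\Phi_1$ likewise. These maps fix $\mathbf I$ and contract the trace norm. Apply Lemma 7 at both ends of each axis and use (1). This gives
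$$\|B-\Phi_0\Phi_1B\|_1\le\|B-\Phi_0B\|_1+\|B-\Phi_1B\|_1\le C(M+N).$$
Replacing $B$ by $\Phi_0\Phi_1B$ in the first line of (2) produces nine nonnegative terms. We keep the four that use $\omega$ on exactly one axis.

To express them, let $z_g=\omega e_g/\|\omega e_g\|\in\mathbb C^N$ and $Q_g=(\mathbf I\otimes z_g)^*P(\mathbf I\otimes z_g)$, so that $0\preceq Q_g\preceq\mathbf I$. Put
$$L(Q;A,\theta)=(1-\mu)\operatorname{tr}[(\mathbf I-Q)\theta T_A\theta]+\mu\operatorname{tr}[Q\,\theta T_{A^c}\theta].$$
Since $\|\omega e_g\|^2\ge(1-3\eta)N$ for large $N$, we obtain
$$\begin{aligned}\Lambda_\mu(P)\ge{}&(1-3\eta)N\int\big[L(Q_g;\mathbb W_g,\theta_L)+L(Q_g;\mathbb W_g,\theta_R)\big]dg\\&+(\text{the same with the axes exchanged})-C(M+N).\end{aligned} \tag{4}$$

### C. Completion of the proof

Let $A=\mathbb W_g$ and $Q'=\theta_LQ_g\theta_L+\theta_RQ_g\theta_R+\omega T_A\omega$. Then $0\preceq Q'\preceq\mathbf I$. Taking the trace in an eigenbasis of $T_A$ gives
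$$L(Q_g;A,\theta_L)+L(Q_g;A,\theta_R)+L(T_A;A,\omega)=L(Q';A,\mathbf I)\ge\operatorname{tr}\phi(T_A).$$
Regard $\omega$ as a sequence, with first difference $\nabla\omega$. Then
$$L(T_A;A,\omega)=\int_A\int_{A^c}|\hat\omega(f-f')|^2\,df'\,df\le C\int|\xi||\hat\omega(\xi)|^2d\xi\le C\|\omega\|_2\|\nabla\omega\|_2=O_\eta(1).$$
Combine this with (3), (4), Lemma 1 and Fatou's lemma, and let $\eta\to0$. We get
$$\Lambda_\mu(P)\ge(\kappa_{\rm opt}(\mu)-o(1))\,\sigma\quad\text{for every }P. \tag{5}$$
This proves the lower bound in Theorem 2. The upper bound follows from Theorem 5, whose proof uses (5) but not Theorem 2. ∎

## Appendix B: Proof of Theorem 3

### A. A Hardy inequality

Write $[x]_\mu=\mu x_++(1-\mu)x_-$. For a function $\psi$ on $\mathbb R$, with $\hat\psi(\xi)=\int\psi(x)e^{-j2\pi\xi x}dx$, put
$$\mathcal E_\alpha(\psi)=\int[\xi-\alpha]_\mu\,|\hat\psi(\xi)|^2\,d\xi .$$

**Lemma 8.** *If $\psi$ is a Schwartz function supported in $[1,\infty)$, then for every real $\alpha$,*
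$$\mathcal E_\alpha(\psi)\ge\frac{\kappa(\mu)}{4\pi^2}\int|\psi(x)|^2\,\frac{dx}x .$$

*Proof.* By modulation, assume $\alpha=0$. Let $\Psi(s)=\int\psi(x)x^{-1-js}dx$. Inserting a factor $e^{-\delta\xi}$ and letting $\delta\downarrow0$ gives
$$\int_0^\infty\hat\psi(\pm\xi)\,\xi^{js}\,d\xi=\Gamma(1+js)\,(\pm2\pi j)^{-1-js}\,\Psi(s).$$
The multiplier has squared modulus
$$\frac{\pi s\,e^{\pm\pi s}}{4\pi^2\sinh\pi s}=\frac{\beta(\mp2\pi s)}{4\pi^2}.$$
By the Mellin–Plancherel identity and $\beta(-a)=\beta(a)+a$,
$$\mathcal E_0(\psi)=\frac1{4\pi^2}\int\big[\beta(2\pi s)+2\pi s\mu\big]|\Psi(s)|^2\frac{ds}{2\pi},\qquad \int|\psi|^2\frac{dx}x=\int|\Psi(s)|^2\frac{ds}{2\pi}.$$
The bracket is at least $\kappa(\mu)$. ∎

### B. One scale

Fix a large integer $K$, and let $\bar q$ be the largest integer with $4K^{\bar q}\le\eta M$. For $0\le q<\bar q$, put $\theta_q=\mathsf s_{K^q}\mathsf c_{K^{q+1}}$. This window is supported in $K^q<m<2K^{q+1}$ and equals $1$ for $2K^q\le m\le K^{q+1}$. In particular, $\theta_L\theta_q=\theta_q$.

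Apply Lemma 7 successively at $X=1,K,\dots,K^{\bar q}$, and discard the two outer pieces. For $0\preceq Q\preceq\mathbf I$, this gives
$$L(Q;\mathbb W_g,\theta_L)\ge\sum_{q<\bar q}L(Q;\mathbb W_g,\theta_q)-C(\bar q+1), \tag{6}$$
with $C$ independent of $K$.

A *cell of level $q$* is an interval $I=[nK^{-q},(n+1)K^{-q})$ with $n\in\mathbb Z$. For $t\in I$, define
$$T_t^{\rm in}=\theta_qT_{I\cap(-\infty,t)}\theta_q,\qquad T_t^{\rm out}=\theta_qT_{I\cap(t,\infty)}\theta_q,\qquad Z_t=(1-\mu)T_t^{\rm in}-\mu T_t^{\rm out}.$$
This describes a band lying to the left of $t$. For a band lying to the right, exchange the two half-lines. All estimates below then remain true by complex conjugation. Since $\|\theta_q\|_F^2\le2K^{q+1}$, for $t,t'\in I$ we have
$$\operatorname{tr}T_t^{\rm in}\le2K,\qquad\|Z_t-Z_{t'}\|_1\le2K^{q+1}|t-t'|. \tag{7}$$

**Lemma 9.** *There are numbers $\kappa_K$, depending only on $K$ and $\mu$, with $\kappa_K/\log K\to\kappa(\mu)/4\pi^2$ as $K\to\infty$, for which the following holds. For every cell $I$ of level $q<\bar q$ and every finite family with $\sum_ku_ku_k^*\preceq\mathbf I$,*
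$$\frac1{|I|}\int_I\Big[(1-\mu)\operatorname{tr}T_t^{\rm in}-\sum_k(u_k^*Z_tu_k)_+\Big]dt\ge\kappa_K .$$

*Proof.* Adding vectors decreases the left side, so assume $\sum_ku_ku_k^*=\mathbf I$. The integrand then equals
$$\sum_k\min\{(1-\mu)\,u_k^*T_t^{\rm in}u_k,\ \mu\,u_k^*T_t^{\rm out}u_k\}.$$
By modulation, assume $I=[0,1/X)$ with $X=K^q$. Choose a Schwartz function $\rho$ such that $\hat\rho$ is supported in $[0,1]$ and $|\hat\rho|\le1$. Set
$$\psi_k(x)=X^{-1/2}\sum_m\theta_q[m]\,u_k[m]\,\rho(x-m/X).$$
Then $\hat\psi_k(\xi)=X^{-1/2}\hat\rho(\xi)\,\widehat{\theta_qu_k}(\xi/X)$. Hence the left side is at least
$$\sum_k\int_0^1\min\Big\{(1-\mu)\int_0^y|\hat\psi_k|^2,\ \mu\int_y^1|\hat\psi_k|^2\Big\}dy=\sum_k\mathcal E_{\alpha_k}(\psi_k).$$
Here $\alpha_k\in[0,1]$ is a point where the two monotone arguments of the minimum agree, and the equality is Fubini's theorem.

For any seminorm $\|\cdot\|_*$ that comes from a Hermitian form,
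$$\sum_k\|\psi_k\|_*^2=X^{-1}\sum_m\theta_q[m]^2\,\|\rho(\cdot-m/X)\|_*^2 .$$
Let $\zeta=\sin\gamma$. For $y\ge1$, the rapid decay of $\rho$ gives
$$\int\zeta(x)^2|\rho(x-y)|^2\frac{dx}x=\frac{\|\rho\|_2^2}y+O_\rho(y^{-2}),\qquad\|(1-\zeta)\rho(\cdot-y)\|_{H^1}^2=O_\rho(y^{-2}).$$
Also $\mathcal E_\alpha(\psi)\le C\|\psi\|_{H^1}^2$ for $\alpha\in[0,1]$. Using Lemma 8 for the first estimate, we obtain
$$\sum_k\mathcal E_{\alpha_k}(\zeta\psi_k)\ge\frac{\kappa(\mu)}{4\pi^2}\|\rho\|_2^2\log K-C_\rho,\qquad\sum_k\mathcal E_{\alpha_k}((1-\zeta)\psi_k)\le C_\rho .$$
The triangle inequality for $(\sum_k\mathcal E_{\alpha_k})^{1/2}$ now gives
$$\sum_k\mathcal E_{\alpha_k}(\psi_k)\ge\frac{\kappa(\mu)}{4\pi^2}\|\rho\|_2^2\log K-O_\rho(\sqrt{\log K}).$$
Finally, $\|\rho\|_2$ can be chosen arbitrarily close to $1$. ∎

### C. Summing over the scales

Let the dictionary have $r$ blocks, and put $\pi_i(g)=\sum_{v\in V_i}|v^*z_g|^2\in[0,1]$. Then
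$$Q_g=\sum_i\sum_{u\in U_i}\alpha_{i,u}(g)\,uu^*,\qquad0\le\alpha_{i,u}(g)\le\pi_i(g),\qquad\sum_i\pi_i(g)\sum_{u\in U_i}uu^*\preceq\mathbf I. \tag{8}$$
The last inequality holds because the blocks together form an orthonormal system.

Shorten each side of $\mathbb W$ slightly at both ends. We can do this, and then choose $q_0$ independent of $M$ and $N$, so that the following three properties hold.

- The projections of the remaining segments on the $g$-axis have total length at least $\ell_0-\eta$.
- The projection of each segment on the $f$-axis is a union of cells of level $q_0$.
- If $(t,g)$ lies on a segment, the level-$q_0$ cell containing $t$ contains no other endpoint of $\mathbb W_g$.

For $q\ge q_0$, restrict both frequency sets in $L(Q_g;\mathbb W_g,\theta_q)$ to the level-$q$ cells containing these endpoints. The cells are disjoint, so $L(Q_g;\mathbb W_g,\theta_q)$ is at least the sum, over those endpoints, of
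$$L_q(t)=(1-\mu)\operatorname{tr}T_t^{\rm in}-\operatorname{tr}(Q_gZ_t).$$

Fix one segment and choose $(t,g)$ uniformly on it. Because the side is slanted, both $t$ and $g$ are uniform on intervals. Let $\mathcal F_q$ be generated by the level-$q$ cell containing $t$. Let $t'$ be $t$ rounded down to a multiple of $K^{-q-1}$, and define
$$H_{iq}=\sum_{u\in U_i}(u^*Z_{t'}u)_+,\qquad\bar H_{iq}=\mathbb E[H_{iq}\mid\mathcal F_q].$$
Then $H_{iq}$ is $\mathcal F_{q+1}$-measurable, and $0\le H_{iq}\le2K$. By (7) and (8),
$$\operatorname{tr}(Q_gZ_t)\le\sum_i\pi_i(g)H_{iq}+2. \tag{9}$$
For each fixed $g$, Lemma 9 applies to the family $\{\sqrt{\pi_i(g)}\,u:u\in U_i,\ i\le r\}$. Together with (7), it gives
$$\sum_i\pi_i(g)\bar H_{iq}\le(1-\mu)\,\mathbb E[\operatorname{tr}T_t^{\rm in}\mid\mathcal F_q]-\kappa_K+2,\qquad\sum_i\pi_i(g)\bar H_{iq}\le2K. \tag{10}$$

It remains to compare $H_{iq}$ with $\bar H_{iq}$. Put $\lambda=1/(2K^2)$ and
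$$S_i=\sum_{q_0\le q<\bar q}\big(H_{iq}-(1+1/K)\bar H_{iq}\big).$$
Since $\lambda H_{iq}\le1/K$, we have $e^{\lambda H_{iq}}\le1+\lambda(1+1/K)H_{iq}$. Hence
$$\mathbb E[e^{\lambda H_{iq}}\mid\mathcal F_q]\le e^{\lambda(1+1/K)\bar H_{iq}} .$$
Iterating gives $\mathbb Ee^{\lambda S_i}\le1$. Therefore $\mathbb E(S_i)_+\le2K^2$, regardless of the number of scales.

Combining (9), (10) and $0\le\pi_i\le1$ yields
$$\mathbb E\sum_{q_0\le q<\bar q}L_q(t)\ge(\bar q-q_0)(\kappa_K-6)-2K^2r .$$
Sum over the segments and use (6). For large $K$,
$$\int L(Q_g;\mathbb W_g,\theta_L)\,dg\ge(\ell_0-\eta)(\bar q-q_0)(\kappa_K-6)-2K^2\ell_0r-C(\bar q+1).$$
Here $\bar q\sim\log M/\log K$. The same argument applies to the other three terms in (4).

Choose first $\eta$ small, then $K$ large, and then $c_1$ small. For large $M$ and $N$, we obtain
$$\Lambda_\mu(P)\ge(\kappa(\mu)-\epsilon)\,\sigma\qquad\text{whenever }r\le c_1\log\min(M,N). \tag{11}$$
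Appendix A-A completes the proof. ∎

## Appendix C: Proof of Theorem 4

Put $\tau_m=\log\frac{m+1}{M+1-m}$ for $0\le m\le M$, and let $\Delta=\tau_M-\tau_0=2\log(M+1)$.

### A. Leakage of a logarithmic chirp

**Lemma 10.** *Let $\chi_s[m]=e^{js\tau_m}$ for $0\le m<M$, and let $\chi_s[m]=0$ otherwise. Uniformly for bounded $s$, with integrals over $[-\frac12,\frac12]$,*
$$\int\xi^2|\hat\chi_s(\xi)|^2d\xi=O(1),\qquad\int\xi_\pm|\hat\chi_s(\xi)|^2d\xi=\frac{\beta(\mp2\pi s)+o(1)}{2\pi^2}\log M .$$

*Proof.* Let
$$R_d=\|\chi_s(\cdot+d)-\chi_s\|_2^2=2\int(1-\cos2\pi d\xi)|\hat\chi_s|^2 .$$
For $1\le d<M$,
$$R_d=2d+\sum_{m=0}^{M-1-d}\Big|\Big(1+\frac d{m+1}\Big)^{js}\Big(1+\frac d{M+1-m-d}\Big)^{js}-1\Big|^2 .$$
The summand is at most $C\min\{1,\ d^2(m+1)^{-2}+d^2(M+1-m-d)^{-2}\}$. Thus $R_d\le C\min(d,M)$ for all $d\ge1$, and the case $d=1$ proves the first claim.

Let $d\to\infty$ and $M/d\to\infty$. Dominated convergence on each half of the sum gives
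$$\frac{R_d}{2d}\to1+\int_0^\infty|(1+1/x)^{js}-1|^2dx=1+2s\int_0^\infty\frac{\sin sy}{e^y-1}dy=\pi s\coth\pi s .$$
The middle step substitutes $y=\log(1+1/x)$ and integrates by parts. Since $|\sin\pi\xi|=\frac4\pi\sum_{d\ge1}\frac{1-\cos2\pi d\xi}{4d^2-1}$, we get
$$\int|\sin\pi\xi|\,|\hat\chi_s|^2=\frac2\pi\sum_{d\ge1}\frac{R_d}{4d^2-1}=(s\coth\pi s+o(1))\log M .$$
Also,
$$\int\sin(2\pi\xi)\,|\hat\chi_s|^2=\sum_{m=0}^{M-2}\sin\big(s(\tau_{m+1}-\tau_m)\big)=2s\log M+O(1).$$
By the first claim, replacing the sines in these two integrals by their arguments costs $O(1)$. The result follows from $\pi s(\coth\pi s\pm1)=\beta(\mp2\pi s)$. ∎

### B. Orthonormal chirp bases

Let $\varphi_k=M^{-1/2}e_{k/M}$ be the DFT vectors. Let $F$ be an arc or all of $\mathbb T$, and put $E_F=\operatorname{span}\{\varphi_k:k/M\in F\}$. Fix a smooth real function $s$ on $\mathbb T$, supported in the interior of $F$.

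For large $M$, the function $\Theta(f)=Mf+\Delta s(f)/2\pi$ is increasing. Define
$$f_k=\Theta^{-1}(k),\qquad u_k[m]=\Theta'(f_k)^{-1/2}\,e^{j2\pi f_km+js(f_k)\tau_m},\qquad k\in\mathbb Z/M\mathbb Z .$$
If $k/M\notin F$, then $u_k=\varphi_k$. If $k/M\in F$, then $f_k\in F$.

**Lemma 11.** *The space $E_F$ has an orthonormal basis $(\tilde u_k)_{k/M\in F}$ with $\sum_k\|\tilde u_k-u_k\|^2=O(1)$.*

*Proof.* Extend $\tau$ to $\mathbb Z$ by $\tau_{m+M}=\tau_m+\Delta$. Let $U$ be the matrix with all $M$ vectors $u_k$ as columns. Poisson summation gives
$$(UU^*)[m,n]=\sum_{d\equiv m-n\ ({\rm mod}\ M)}\ \int_{\mathbb T}e^{j(2\pi df+\delta s(f))}\,df,\qquad\delta=\tau_{n+d}-\tau_n .$$
The term with $d=0$ equals $1$.

Put $\langle n\rangle=1+\operatorname{dist}(n,M\mathbb Z)$. From $0<\tau_{n+1}-\tau_n\le C/\langle n\rangle$ we obtain
$$|\delta|\le\frac{Cd^2}{\langle n\rangle},\qquad|\delta|\le C\log(2+|d|)+\frac{C|d|\log M}M .$$
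For $d\ne0$, the integral equals $-\frac\delta{2\pi d}\int s'(f)\,e^{j(2\pi df+\delta s(f))}df$. For large $M$, and $|d|$ above a constant, the derivative of the phase has modulus at least $\pi|d|$. Its higher derivatives are $O(|d|)$. Three integrations by parts bound the term by
$$C|\delta|d^{-4}\le C\langle n\rangle^{-1}d^{-2}.$$
For the remaining bounded $d\neq0$, this bound is immediate.

Thus column $n$ of $UU^*-\mathbf I$ has $\ell^1$ norm $O(1/\langle n\rangle)$. Consequently,
$$\|U^*U-\mathbf I\|_F=\|UU^*-\mathbf I\|_F=O(1).$$
The columns with $k/M\notin F$ form an orthonormal basis of $E_F^\perp$. Projecting the other columns onto $E_F$ therefore changes them by $O(1)$ in Frobenius norm, and leaves their Gram matrix within $O(1)$ of $\mathbf I$. Take a unitary polar factor of the resulting square matrix, and apply $|x-1|\le|x^2-1|$ to its singular values. ∎

### C. The error on one tile

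Choose arcs $F,G$ and functions $s_0,s_1$ on the two axes as above. They give bases $(\tilde u_k)$ and $(\tilde v_l)$, with nodes $f_k$ and $g_l$. Select $\tilde u_k\otimes\tilde v_l$ exactly when $(f_k,g_l)\in\mathbb W$.

Let $\varepsilon_0,\varepsilon_1\in\{\pm1\}$ be the signs of the two components of the outward normal to $\mathbb W$. Put $b(a)=\beta(a)+\mu a$. We claim that this block contributes to $\Lambda_\mu$ at most
$$\frac1{2\pi^2}\int_{\partial\mathbb W\cap(F\times G)}\Big[N\log M\ b\big(2\pi\varepsilon_0s_0(f)\big)\,|dg|+M\log N\ b\big(2\pi\varepsilon_1s_1(g)\big)\,|df|\Big]+o(\sigma). \tag{12}$$

The contribution equals
$$\sum_{k,l}\iint|\hat{\tilde u}_k(f)|^2\,|\hat{\tilde v}_l(g)|^2\,\big[1_{\mathbb W}(f_k,g_l)-1_{\mathbb W}(f,g)\big]_\mu\,df\,dg .$$
Add and subtract $1_{\mathbb W}(f_k,g)$, and use the subadditivity of $[\cdot]_\mu$. One of the two resulting terms is
$$\sum_k\int|\hat{\tilde u}_k|^2\,w_k\,df,\qquad w_k(f)=\int\big[1_{\mathbb W}(f_k,g)-1_{\mathbb W}(f,g)\big]_\mu\,d\nu(g),$$
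where $d\nu=\sum_l|\hat{\tilde v}_l|^2dg$. The density of $\nu$ depends only on $E_G$. It is at most $N$, and it is $O(1)$ at any fixed positive distance from $G$. Hence, for a fixed $\delta$-neighborhood $G'$ of $G$, uniformly over arcs $I$,
$$\nu(I)\le N|I\cap G'|+o(N)|I|+C,\qquad\nu(\mathbb T)\le N. \tag{13}$$
The other term has the same form with the axes exchanged, and its measure is the counting measure of the nodes $f_k$. That measure satisfies the analogue of (13), because $\Theta'=M+O(\log M)$. It therefore suffices to treat the first term using only (13).

Move from $(f_k,g)$ to $(f_k+\xi,g)$. Each side crossed contributes $\varepsilon_0\operatorname{sgn}\xi$ to the difference of indicators, apart from boundedly many exceptional values of $g$. A given side is crossed for $g$ in an interval of length at most $|\xi|\,|dg/df|$. Thus, for $|\xi|\le\delta$,
$$w_k(f_k+\xi)\le N\sum\Big|\frac{dg}{df}\Big|\,[\varepsilon_0\xi]_\mu+o(N)|\xi|+C,$$
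where the sum is over the sides meeting $[f_k-\delta,f_k+\delta]\times G'$. For $|\xi|>\delta$, use $w_k\le N\xi^2/\delta^2$.

Now $|\hat u_k(f_k+\xi)|^2=|\hat\chi_{s_0(f_k)}(\xi)|^2/\Theta'(f_k)$, and Lemma 10 gives
$$\int[\varepsilon_0\xi]_\mu\,|\hat\chi_s(\xi)|^2d\xi=\frac{b(2\pi\varepsilon_0s)+o(1)}{2\pi^2}\log M .$$
Summation over $k$ is a Riemann sum, and the constant $C$ contributes $O(M)$. Letting $\delta\to0$ after $M,N\to\infty$ gives the first part of (12), with $u_k$ in place of $\tilde u_k$.

Finally, $0\le w_k\le N$. By Lemma 11, passing to $\tilde u_k$ changes the square root of the sum by $O(\sqrt N)=o(\sqrt\sigma)$. This proves (12).

### D. Choice of the tiles

Given $\mu$, let $a$ minimize $b$, so that $b(a)=\kappa(\mu)$.

For statement 1, divide each frequency axis into $n$ equal arcs. The $n^2$ spaces $E_F\otimes E_G$ form an orthogonal decomposition. On each arc choose a smooth bump, supported in its interior, with values in $[0,1]$ and equal to $1$ on the arc outside a set of length $n^{-2}$.

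On a tile meeting exactly one side, let $2\pi s_0$ and $2\pi s_1$ be $\varepsilon_0a$ and $\varepsilon_1a$ times the respective bumps. On all other tiles, take $s_0=s_1=0$. For large $n$, tiles meeting several sides lie within $O(1/n)$ of a vertex. Both values of $b$ in (12) therefore equal $\kappa(\mu)$, except on a part of $\partial\mathbb W$ of length $O(1/n)$. Hence
$$\Lambda_\mu\le\big(\kappa(\mu)+O(1/n)+o(1)\big)\,\sigma .$$
Apply Appendix A-A, using (11) for the lower bounds that it requires.

For statement 2, take $F=G=\mathbb T$ and $s_0=s_1=0$. The selected DFT vectors number $MN|\mathbb W|+O(M+N)$. By (2) and (12), their MSE is at most $(1+o(1))\sigma$. Removing $O(M+N)$ atoms, if necessary, adds at most $O(M+N)$ to the MSE. Theorem 3 gives the matching lower bound.

For statement 3, we have $\varepsilon_0=\operatorname{sgn}f$ and $\varepsilon_1=\operatorname{sgn}g$. Take $F=G=\mathbb T$. Let $2\pi s_0$ and $2\pi s_1$ be smooth, bounded by $|a|$, and equal to $a\operatorname{sgn}(\cdot)$ outside arbitrarily small neighborhoods of $0$ and $\frac12$. Conclude as for statement 1. ∎

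## Appendix D: Proof of Theorem 5

Given an orthonormal basis of $\mathbb C^M\otimes\mathbb C^N$, select the vectors $x$ with $x^*Bx>\mu$. Then $\Lambda_\mu=\sum_x\phi(x^*Bx)$. By (5) and Appendix A-A, it suffices to find, for each $\epsilon>0$, a basis with $O(\log MN)$ blocks for which this sum is at most $(\kappa_{\rm opt}(\mu)+\epsilon)\sigma$.

### A. Haar vectors in the DFT domain

Fix $R\ge2$, and define $q_*$ by $2^{q_*}\le M/R<2^{q_*+1}$. A dyadic arc $I$ of length $2^{-q}$ has *level* $q$. For $q\le q_*$, let $y_I$ be the normalization of $\sum_{k/M\in I}\varphi_k$. Let $\mathcal V_q$ be the span of the $y_I$ of level $q$, and let $\Pi_q$ project onto it.

The space $\mathcal V_{q+1}\ominus\mathcal V_q$ has an orthonormal basis with one *Haar vector* for each arc of level $q$. The space $\mathcal V_{q_*}^\perp$ has an orthonormal basis with at most $M|I|\le2R$ *inner vectors* for each arc $I$ of level $q_*$. The DFT coefficients of each Haar or inner vector $w$ are supported in its arc and sum to zero.

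We have $\hat\varphi_k(f)=M^{-1/2}(1-e^{-j2\pi Mf})/(1-e^{j2\pi(k/M-f)})$. The Cauchy–Schwarz inequality and the zero sum give
$$|\hat y_I(f)|\le\frac{C|I|^{1/2}}{\operatorname{dist}(f,I)},\qquad|\hat w(f)|\le\frac{C|I|^{3/2}}{\operatorname{dist}(f,I)^2}\qquad\text{if }\operatorname{dist}(f,I)\ge|I|. \tag{14}$$

Let $A$ have boundedly many endpoints. Put $d_I=\operatorname{dist}(I,\partial A)/|I|$, and let $\iota_I$ be the value of $1_A$ at the midpoint of $I$. By (14) and Hölder's inequality,
$$\|(1_A-\iota_I)\hat w\|_2^2\le C(1+d_I)^{-3},\qquad\|(1_A-\iota_I)\hat w\|_{4/3}^2\le C|I|^{1/2}(1+d_I)^{-5/2}. \tag{15}$$
We use four consequences, valid for $q\le q_*$.

- **(a)** The sum of $\|(T_A-\iota_I\mathbf I)w\|^2$ over all inner vectors is at most $C_R$.
- **(b)** The same sum is at most $C$ when taken over the Haar vectors of level at least $q$ whose arcs are at distance at least $2^{-q-1}$ from $\partial A$.
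- **(c)** For an arc $I$ of level $q$, $\operatorname{tr}(\Pi_qT_I)\le C$.
- **(d)** $\|\Pi_qT_A(\mathbf I-\Pi_q)\|_F^2\le C_R$.

Statements (a) and (b) follow by summing the first bound in (15). In (b), level $q'$ contributes $O(4^{q-q'})$. Statement (c) follows by summing $\int_I|\hat y_{I'}|^2$ over the arcs $I'$ of level $q$, using (14).

For (d), we use the Marcinkiewicz–Zygmund inequality [21, Ch. X, §7]:
$$\int|\hat v|^4\le\frac CM\sum_k|\hat v(k/M)|^4\qquad(v\in\mathbb C^M).$$
A unit vector $v\in\mathcal V_q$ has $|\hat v(k/M)|^2\le2^{q+1}$, so $\|\hat v\|_4^2\le C2^{q/2}$. If $w\perp\mathcal V_q$, then $v^*T_Aw=\int(1_A-\iota_I)\hat w\,\overline{\hat v}$. Hence
$$\|\Pi_qT_Aw\|^2\le C\,(2^q|I|)^{1/2}(1+d_I)^{-5/2}.$$
Summing over the arcs and then over the levels proves (d).

### B. Bases adapted to the slices

Fix a large integer $K$. Choose levels $0=q_0<q_1<\dots$ ending at $q_*$, with all gaps equal to $K$ except possibly a shorter last one. Put $\mathcal H_i=\mathcal V_{q_{i+1}}\ominus\mathcal V_{q_i}$.

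Fix $i$. The *type* $A_i(g)$ is the union of the level-$q_{i+1}$ arcs whose left endpoints lie in $\mathbb W_g$. A level-$q_i$ arc is *active* for a type $A$ if its distance from $\partial A$ is less than $2^{-q_i}$. A *cluster* of $A$ is a maximal run of consecutive active arcs.

Each type has boundedly many active arcs. Conversely, each arc is active for at most $C_K$ types. Indeed, since no side is vertical, the relevant values of $g$ lie in boundedly many intervals of length $O(2^{-q_i})$. Since no side is horizontal, the type changes $O(2^K)$ times on each of these intervals.

A greedy coloring therefore uses at most $C_K$ colors and ensures that distinct types of the same color share no active arc. For each color, form a basis of $\mathcal H_i$ as follows. For every cluster of every type $A$ of that color, replace the Haar vectors of $\mathcal H_i$ in that cluster by an eigenbasis of the compression of $T_A$ to their span. Keep the remaining Haar vectors.

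We claim that, in the basis of its own color, the compression of $T_A$ to $\mathcal H_i$ has off-diagonal part of Frobenius norm at most $C$, independently of $K$. There are three kinds of entries.

1. Off-diagonal entries within one cluster of $A$ vanish by construction.
2. A cluster of another type, or a leftover level-$q_i$ arc, is at distance at least $2^{-q_i}$ from $\partial A$. Thus $1_A$ is constant on it, and its contribution to the sum in (b) is unchanged by the change of basis. So (b) bounds all off-diagonal entries in the corresponding rows and columns.
3. Two distinct clusters of $A$ are at distance at least $2^{-q_i}$. Split $A$ into its part $A'$ within distance $2^{-q_i-1}$ of the first cluster, and the remainder $A''$. Apply (b) to $A''$ on the first cluster and to $A'$ on the second. This bounds the entries between them.

This proves the claim. The set $A_i(g)\triangle\mathbb W_g$ lies in boundedly many arcs of level $q_{i+1}$. By (c), the claim also holds for $T_{\mathbb W_g}$ in the basis of the color of $A_i(g)$.

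Let $\mathcal U(g)$ be the basis of $\mathbb C^M$ formed by $y_{\mathbb T}$, these bases of the spaces $\mathcal H_i$, and the inner vectors. The claim, (a), and (d) at each level $q_i$ give, with $T=T_{\mathbb W_g}$,
$$\sum_{u\in\mathcal U(g)}\|Tu-(u^*Tu)u\|^2\le C_R\Big(1+\frac{\log M}K\Big).$$

Given $\delta>0$, choose a polynomial $\tilde\phi$ with $\phi\le\tilde\phi\le\phi+\delta t(1-t)$ on $[0,1]$. This is possible because $\phi(t)/(t(1-t))$ is continuous. Taylor's formula for the spectral measure of $u$ gives
$$\tilde\phi(u^*Tu)\le u^*\tilde\phi(T)u+C_\delta\|Tu-(u^*Tu)u\|^2.$$
Therefore
$$\sum_{u\in\mathcal U(g)}\phi(u^*T_{\mathbb W_g}u)\le\operatorname{tr}\tilde\phi(T_{\mathbb W_g})+C_{\delta,R}\Big(1+\frac{\log M}K\Big). \tag{16}$$

### C. The two-dimensional basis

Make the same construction on the second axis. In each of its finest arcs $G$, choose a point $g_G$ at which $\operatorname{tr}\tilde\phi(T_{\mathbb W_g})$ is at most its average over $G$. Take the following atoms:

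1. the vectors $u\otimes v$, where $v$ is an inner vector of an arc $G$ and $u\in\mathcal U(g_G)$;
2. the corresponding vectors with the axes exchanged, omitting products of two inner vectors;
3. the vectors $y_I\otimes y_G$ for the finest arcs $I$ and $G$.

Write $\mathcal V$ for the finest space $\mathcal V_{q_*}$ on either axis. The three families are orthonormal bases of $\mathbb C^M\otimes\mathcal V^\perp$, $\mathcal V^\perp\otimes\mathcal V$ and $\mathcal V\otimes\mathcal V$, respectively.

In the first family, each pair consisting of an index $i$ and a color gives one Kronecker block. Its first factor is the basis of $\mathcal H_i$ for that color. Its second factor consists of the inner vectors of those arcs $G$ for which $A_i(g_G)$ has that color. The rest of the first family is one more block. The second family is treated in the same way, and the third is a single block. Thus there are at most $C_K\log(MN)$ blocks.

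For the first family, (1) gives
$$(u\otimes v)^*B(u\otimes v)=\int u^*T_{\mathbb W_g}u\,|\hat v(g)|^2\,dg .$$
Replace this number by $u^*T_{\mathbb W_{g_G}}u$. By (14), the sum of the absolute errors over $u$ is at most
$$M\int|\mathbb W_g\triangle\mathbb W_{g_G}|\,|\hat v(g)|^2\,dg\le CM|G| .$$
Summing over $v$ gives $O(RM)$. The function $\phi$ is $1$-Lipschitz, and $G$ has at most $N|G|$ inner vectors. By (16), the first family contributes at most
$$N\int\operatorname{tr}\tilde\phi(T_{\mathbb W_g})\,dg+C_{\delta,R}\Big(M+N+\frac{N\log M}K\Big).$$
By Lemma 1, (3) and dominated convergence, the first term is at most
$$(\kappa_{\rm opt}(\mu)+\delta+o(1))\,\frac{\ell_0N\log M}{2\pi^2}.$$
The second family satisfies the symmetric bound.

For the third family, let $f_I'$ and $g_G'$ be the midpoints of the arcs. Since $\phi(t)\le\min(t,1-t)$, its contribution is at most
$$\sum_{I,G}\iint|\hat y_I(f)|^2|\hat y_G(g)|^2\Big(|1_{\mathbb W}(f,g)-1_{\mathbb W}(f_I',g)|+|1_{\mathbb W}(f_I',g)-1_{\mathbb W}(f_I',g_G')|\Big)df\,dg .$$
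For fixed $f$ and $I$, the first difference is supported on boundedly many $g$-intervals of length $O(|f-f_I'|)$. By (c), these have mass at most $C(1+N|f-f_I'|/R)$ under $\sum_G|\hat y_G|^2dg$. For fixed $g$ and $G$, the second difference is nonzero for at most $C(1+M|g-g_G'|/R)$ arcs $I$.

By (14), $\int|f-f_I'|\,|\hat y_I|^2df\le C|I|\log M$, and likewise on the second axis. The third family therefore contributes at most $C(M+N)+C\sigma/R$.

Altogether,
$$\Lambda_\mu\le\Big(\kappa_{\rm opt}(\mu)+\delta+\frac CR+\frac{C_{\delta,R}}K+o(1)\Big)\sigma .$$
Choose $\delta$ small, then $R$ large, and then $K$ large. ∎

## References

[1] Y. Li, T. Huang, Y. Liu, and X. Wang, "Approximating multi-dimensional and multiband signals," arXiv:2405.12064, 2024.

[2] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, 1978.

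[3] M. A. Davenport and M. B. Wakin, "Compressive sensing of analog signals using discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 33, 2012.

[4] Z. Zhu and M. B. Wakin, "Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries," *J. Fourier Anal. Appl.*, vol. 23, 2017.

[5] L. D. Abreu and J. L. Romero, "MSE estimates for multitaper spectral estimation and off-grid compressive sensing," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] S. Karnik, J. Romberg, and M. A. Davenport, "Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 55, 2021.

[7] L. Gomez, H. Huber, and A. Mayeli, "Displacement structure and eigenvalue bounds for multiband prolate matrices," arXiv:2610.32082, 2026.

[8] L. Gomez, J. Jaimangal, A. Mayeli, and T. Proma, "Eigenvalue distribution analysis of multidimensional prolate matrices," arXiv:2507.10412, 2025.

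[9] A. Israel and A. Mayeli, "On the eigenvalue distribution of spatio-spectral limiting operators in higher dimensions," *Appl. Comput. Harmon. Anal.*, vol. 70, 2024.

[10] A. Kulikov and M. Dam Larsen, "Sharp estimates for eigenvalues of localization operators with applications to area laws," arXiv:2603.23832, 2026.

[11] R. Azimifard, K. Hughes, A. Israel, and A. Mayeli, "Plunge bounds for Fourier concentration on Minkowski regular domains," arXiv:2612.33822, 2026.

[12] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[13] E. L. Basor, "Trace formulas for Toeplitz matrices with piecewise continuous symbols," *J. Math. Anal. Appl.*, vol. 120, 1986.

[14] A. V. Sobolev, "Wiener–Hopf operators in higher dimensions: The Widom conjecture for piece-wise smooth domains," *Integral Equations Operator Theory*, vol. 81, 2015.

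[15] Z. Zhu, S. Karnik, M. B. Wakin, M. A. Davenport, and J. Romberg, "ROAST: Rapid orthogonal approximate Slepian transform," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[16] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[17] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, 1982.

[18] I. W. Herbst, "Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$," *Comm. Math. Phys.*, vol. 53, 1977.

[19] K. Bogdan and B. Dyda, "The best constant in a fractional Hardy inequality," *Math. Nachr.*, vol. 284, 2011.

[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[21] A. Zygmund, *Trigonometric Series*, vol. II, 2nd ed. Cambridge University Press, 1959.
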